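\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,bm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks,hypertexnames=false]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bK}{\bm{K}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bX}{\bm{X}}
\newcommand{\be}{\bm{e}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\bTheta}{\bm{\Theta}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\pmax}{p_{\max}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
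\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{\bfseries Prediction Risk of Diagonalized Attention:\\ A Proof by One Scalar Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diagonalized attention predicts a response from a matrix whose informative rows change position from one observation to the next. Peng, Lin, Wang and Feng bounded the excess risk of its least-squares fit. Their proof controls the Euclidean diameter of the rows by a net on the sphere, a union bound and two tail integrations. This paper gives a proof that needs none of these steps. The squared error of each head is bounded pointwise by three scalar terms, whose expectations can be read off from the assumptions. Under the same hypotheses, we obtain the bound with explicit constants and with one logarithmic term removed. The simplified rate follows under the growth condition used in the original proof, and an example shows that this condition cannot be omitted.
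\end{abstract}

\section{Introduction}

When a sentence or an image is stored as a matrix of local features, a response of interest may depend on only a few rows, and on different rows in each observation. An attention head handles this by scoring the rows and averaging them with softmax weights. The difficulty in analyzing such an average is that its weights depend on the values being averaged. A head may select the wrong row only rarely, yet do so exactly when the mistake is most expensive.

Several papers study attention as a statistical method for locating a signal. \citet{marion2025} introduced single-location regression, in which one latent token determines the response, and \citet{duranthon2025} showed that softmax attention attains the Bayes risk in related Gaussian models. \citet{peng2026} allow several signal rows and arbitrary dependence among the rows of an observation. Their main result, Theorem~4.8, bounds the excess prediction risk of diagonalized attention under a score-separation condition. We know of no proof of it other than theirs.

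Two other lines of work are relevant to our argument. It is well known that a score gap makes softmax close to hard selection; see \citet[Lemma~B.7]{edelman2022} and \citet[Lemma~4]{liu2023}. It is also classical that exponential moments control a data-dependent choice among dependent variables. This idea underlies maximal inequalities and the duality formula for entropy \citep{boucheron2013}, as well as the bound of \citet[Proposition~2]{russo2020} on the squared error of an adaptively selected statistic. We borrow it in its most elementary form, $h\le L+e^{h-L}$.

This paper uses these familiar facts to remove the main technical step from the proof of \citet{peng2026}. They bound the error of a head by the product of its misplaced weight, the norm of its coefficient vector, and the diameter of the rows in $\R^d$. They must then estimate the second moment of that diameter, both overall and on a rare event. This is their Lemma~S3.2, which takes a net on the sphere, a union bound over net points and rows, and two integrations of the resulting tail bound. However, a head's prediction involves only one linear functional of each row. Moreover, when the scores concentrate, every wrong row has small weight individually. We keep both pieces of information and obtain the pointwise inequality~\eqref{eq:pointwise}. Taking its expectation gives the required bound, and no diameter, maximum or tail probability has to be estimated. We retain from the original proof the comparator, the centering at the target row, the concentration event and the usual comparison for empirical risk minimizers. No external result is invoked.

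Section~\ref{sec:model} sets up the model and the estimator, and Section~\ref{sec:theory} states the results. The supplementary material, which follows directly, contains all proofs.

\textbf{Notation.}
Vectors are columns, $\be_j$ is a standard basis vector, and $[n]=\{1,\ldots,n\}$. The Euclidean norm is $\|\cdot\|_2$, and $\|\cdot\|_\infty$ is the largest absolute entry of a matrix. We write $a_n\asymp b_n$ if $a_n/b_n$ is bounded away from zero and infinity. In asymptotic statements, everything except the constants $K_X,C_\mu,C_\beta$ below may depend on $n$.

\section{Individualized regression and diagonalized attention}\label{sec:model}

\subsection{The regression model}

Observation $i\in[n]$ has a covariate matrix $\bX^{(i)}$ whose rows, written as columns, are $\bx_1^{(i)},\ldots,\bx_{p^{(i)}}^{(i)}\in\R^d$. Let $\pmax=\max_i p^{(i)}\ge2$. There are $s\ge1$ distinct latent indices $j_{i,1}^\star,\ldots,j_{i,s}^\star$, fixed or random, recorded in the $p^{(i)}\times s$ matrix $\bA^{(i)}$ with $k$-th column $\be_{j_{i,k}^\star}$. The response is
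\begin{equation}\label{eq:model}
y^{(i)}=\sum_{k=1}^s\bbeta_k^\top\bx_{j_{i,k}^\star}^{(i)}+\xi^{(i)},
\qquad
\E\bigl(\xi^{(i)}\mid\bX^{(i)},\bA^{(i)}\bigr)=0,
\qquad
\E\bigl[(\xi^{(i)})^2\bigr]=\sigma^2 .
\end{equation}
This includes the Gaussian noise of \citet{peng2026}. An oracle that knows the coefficients and the latent indices has risk $\cL^\ast=\sigma^2$.

\subsection{The estimator}

The parameter $\btheta=(\bv_k,\bW_k)_{k\in[s]}$, with $\bv_k\in\R^d$ and $\bW_k\in\R^{d\times d}$, has dimension $D=sd+sd^2$. With any scale factor absorbed into $\bW_k$, the diagonalized attention predictor is
\[
z(\bX;\btheta)=\sum_{k=1}^s\sum_j\kappa_j(\bX;\bW_k)\,\bv_k^\top\bx_j,
\qquad
\kappa_j(\bX;\bW)=\frac{\exp(\bx_j^\top\bW\bx_j)}{\sum_\ell\exp(\bx_\ell^\top\bW\bx_\ell)} .
\]
For a parameter set $\bTheta$, define
\[
\cL_n(\btheta)=\frac1n\sum_{i=1}^n\bigl\{y^{(i)}-z(\bX^{(i)};\btheta)\bigr\}^2,
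\qquad
\cL(\btheta)=\E\cL_n(\btheta),
\qquad
\Delta_n=\sup_{\btheta\in\bTheta}|\cL_n(\btheta)-\cL(\btheta)| .
\]
The estimator $\widehat\btheta$ is a minimizer of $\cL_n$ over $\bTheta$.

\section{Latent-row localization and prediction}\label{sec:theory}

\subsection{Localization under score separation}

Fix matrices $\bW_{0,1},\ldots,\bW_{0,s}$, and denote their scores, mean scores and weights by
\[
\psi_{k,j}^{(i)}=(\bx_j^{(i)})^\top\bW_{0,k}\bx_j^{(i)},
\qquad
m_{k,j}^{(i)}=\E\bigl(\psi_{k,j}^{(i)}\mid\bA^{(i)}\bigr),
\qquad
\kappa_{k,j}^{(i)}=\kappa_j(\bX^{(i)};\bW_{0,k}).
\]
Let $\bK_0^{(i)}$ be the matrix with $(j,k)$ entry $\kappa_{k,j}^{(i)}$, and let $\varepsilon,\eta\in(0,1)$.

\begin{assumption}[Separated and concentrated scores]\label{as:score}
There are $\delta,r>0$ with
\[
\delta\ge\max\Bigl\{4r,\ 2\log\frac{\pmax-1}{\varepsilon}\Bigr\}
\]
such that, for every $i$, we have $m_{k,j_{i,k}^\star}^{(i)}-m_{k,j}^{(i)}\ge\delta$ for all $k$ and $j\ne j_{i,k}^\star$, and the event
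\[
\cE^{(i)}=\Bigl\{\max_{k,j}\bigl|\psi_{k,j}^{(i)}-m_{k,j}^{(i)}\bigr|\le r\Bigr\}
\]
has probability at least $1-\eta$.
\end{assumption}

These are the hypotheses of the localization results of \citet[Theorems~4.4 and~4.7]{peng2026}. The next statement covers both results and records the bound on individual weights that we need.

\begin{theorem}[Localization]\label{thm:local}
Under Assumption~\ref{as:score}, on $\cE^{(i)}$,
\begin{equation}\label{eq:weights}
\kappa_{k,j}^{(i)}\le\frac{\varepsilon}{\pmax-1}
\qquad\text{for all }k\in[s]\text{ and }j\ne j_{i,k}^\star .
\end{equation}
Consequently, $\Prob\bigl(\|\bK_0^{(i)}-\bA^{(i)}\|_\infty\le\varepsilon\bigr)\ge1-\eta$ for every $i$.
\end{theorem}

The estimate behind~\eqref{eq:weights} is standard, and appears in passing in the proof of Lemma~S1.1 of \citet{peng2026}. Their risk analysis uses only its sum over $j$. Using it term by term lets an average over rows take the place of a maximum.

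\subsection{Prediction risk analysis}

\begin{assumption}[Rows and coefficients]\label{as:rows}
Let $\bmu_j^{(i)}=\E(\bx_j^{(i)}\mid\bA^{(i)})$. There are constants $K_X,C_\mu,C_\beta>0$ such that, for all $i,j,\ell,k$ and all $\|\bu\|_2\le1$,
\begin{gather*}
\E\Bigl[\exp\Bigl(\bigl\{\bu^\top(\bx_j^{(i)}-\bmu_j^{(i)})\bigr\}^2/K_X^2\Bigr)\Bigm|\bA^{(i)}\Bigr]\le2,\\
\|\bmu_j^{(i)}-\bmu_\ell^{(i)}\|_2\le C_\mu\sqrt d,
\qquad
\|\bbeta_k\|_2\le C_\beta\sqrt d .
\end{gather*}
\end{assumption}

This is Assumption~S3.1 of \citet{peng2026}, with the sub-Gaussian norm written out, together with their bound on the coefficients. As in their Section~S3.1, the comparator $\btheta_0=(\bbeta_k,\bW_{0,k})_{k\in[s]}$ is required to lie in $\bTheta$.

\begin{theorem}[Excess prediction risk]\label{thm:risk}
Suppose that Assumptions~\ref{as:score} and~\ref{as:rows} hold and that $\btheta_0\in\bTheta$. With $C_0=C_\beta^2(C_\mu^2+4K_X^2)$,
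\begin{equation}\label{eq:finite}
\cL(\widehat\btheta)-\cL^\ast
\le2\Delta_n+C_0s^2d\Bigl\{(d+1)\varepsilon^2+\eta\Bigl(d+2+\log\frac{\pmax}{\eta}\Bigr)\Bigr\}.
\end{equation}
In particular, if $(\varepsilon,\eta)=(\varepsilon_n,\eta_n)$ and $\Delta_n=O_{\Prob}(\sqrt{D\log n/n})$, then
\begin{equation}\label{eq:rate}
\cL(\widehat\btheta)-\cL^\ast
=O_{\Prob}\left[\sqrt{\frac{D\log n}{n}}
+s^2d\Bigl\{d\varepsilon_n^2+\eta_n\Bigl(d+\log\frac{\pmax}{\eta_n}\Bigr)\Bigr\}\right].
\end{equation}
If moreover $\varepsilon_n^2\asymp\eta_n\asymp d^{-1}s^{-3/2}(\log n/n)^{1/2}$, then
\begin{equation}\label{eq:balanced}
\cL(\widehat\btheta)-\cL^\ast
=O_{\Prob}\left[\sqrt{\frac{D\log n}{n}}\,\Bigl\{1+\frac1d\log\frac{\pmax}{\eta_n}\Bigr\}\right],
\end{equation}
which is $O_{\Prob}(\sqrt{D\log n/n})$ when $\log(\pmax/\eta_n)=O(d)$.
\end{theorem}

The general bound in Theorem~4.8 of \citet{peng2026} is~\eqref{eq:rate} with $d\varepsilon_n^2$ replaced by the larger quantity $(d+\log\pmax)\varepsilon_n^2$. The condition on $\Delta_n$ is a hypothesis of their theorem too. They separately give sufficient conditions for it and for Assumption~\ref{as:score}; neither their proof of the theorem nor ours uses those conditions.

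\begin{remark}[What the proof uses]
The exponential moment in Assumption~\ref{as:rows} is needed only in the $s$ directions $\bbeta_1,\ldots,\bbeta_s$. The rows may therefore be heavy-tailed in other directions, in which case the diameter estimates of the original proof can fail. Also, heads are treated one at a time, so Theorem~\ref{thm:risk} remains true if each head has its own concentration event of probability at least $1-\eta$.
\end{remark}

\begin{remark}[The growth condition]
The condition $\log(\pmax/\eta_n)=O(d)$ is not printed in the statement of Theorem~4.8, but its proof assumes it. Section~S3.5 of \citet{peng2026} arrives at the above choices of $\varepsilon_n$ and $\eta_n$ by requiring
\[
d+\log(e\pmax s^2d/a_n)\asymp d,
\qquad a_n=\sqrt{sd^2\log n/n}.
\]
Since $a_n\asymp s^2d^2\eta_n$, this requirement implies our condition. The next result shows that the simplified rate is false if the condition is simply dropped.
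\end{remark}

\begin{proposition}[The growth condition cannot be omitted]\label{prop:example}
There is a sequence of models with $s=d=\pmax=2$, i.i.d.\ observations and standard Gaussian noise which satisfies all the hypotheses of~\eqref{eq:balanced}, and in which, for some $c>0$ and all large $n$,
\[
\inf_{\btheta}\cL(\btheta)-\cL^\ast\ge c\,(\log n)\sqrt{\frac{D\log n}{n}} .
\]
Thus the order in~\eqref{eq:balanced} is attained in these models.
\end{proposition}

\bigskip
\begin{center}
{\Large\bfseries Supplementary material}
\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\noindent
Sections~\ref{app:local} and~\ref{app:risk} form the complete proof of the main theorem. Section~\ref{app:example} constructs the example in Proposition~\ref{prop:example} and plays no part in that proof.

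\section{Proof of the localization theorem}\label{app:local}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Fix $i$ and $k$, drop them from the notation, and write $\star$ for $j_{i,k}^\star$. On $\cE$, every $j\ne\star$ satisfies
\[
\kappa_j\le e^{\psi_j-\psi_\star}\le e^{2r-\delta}\le e^{-\delta/2}\le\frac{\varepsilon}{\pmax-1}.
\]
Summing over $j\ne\star$ gives $1-\kappa_\star\le\varepsilon$. Hence, on $\cE$, every entry of $\bK_0-\bA$ has absolute value at most $\varepsilon$.
\end{proof}

\section{Proof of the excess-risk theorem}\label{app:risk}

\subsection{Approximation error of one head}

Keep the notation of Section~\ref{app:local}, and write $\bbeta=\bbeta_k$. Since the weights sum to one, the error of this head at $\btheta_0$ is
\[
U=\sum_j\kappa_j\bbeta^\top\bx_j-\bbeta^\top\bx_\star=\sum_{j\ne\star}\kappa_jT_j,
\qquad T_j=\bbeta^\top(\bx_j-\bx_\star).
\]
Put
\[
g_j=\frac{\bbeta^\top(\bx_j-\bmu_j)}{C_\beta K_X\sqrt d},
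\qquad
h_j=\frac{g_j^2+g_\star^2}{2}.
\]
Assumption~\ref{as:rows} gives $\E(e^{g_j^2}\mid\bA)\le2$ for every $j$, and $\star$ is determined by $\bA$. Convexity and $1+h\le e^h$ therefore give
\begin{equation}\label{eq:moments}
\E(e^{h_j}\mid\bA)\le2,\qquad\E(h_j\mid\bA)\le1 .
\end{equation}
The same assumption gives $|T_j|\le C_\beta\sqrt d\,(C_\mu\sqrt d+K_X|g_j|+K_X|g_\star|)$, so $T_j^2\le C_0d\,(d+h_j)$ by Cauchy--Schwarz. Applying Cauchy--Schwarz to $U$ yields
\[
\frac{U^2}{C_0d}\le\Bigl(\sum_{j\ne\star}\kappa_j\Bigr)\sum_{j\ne\star}\kappa_j(d+h_j).
\]
On $\cE$, bound each weight by~\eqref{eq:weights}. On $\cE^c$, use $\sum_j\kappa_j=1$ and $h_j\le L+e^{h_j-L}$, with $L=\log(\pmax/\eta)$. The first case is covered by the first term below and the second case by the other two, so at every outcome
\begin{equation}\label{eq:pointwise}
\frac{U^2}{C_0d}
\le\frac{\varepsilon^2}{\pmax-1}\sum_{j\ne\star}(d+h_j)
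+(d+L)\bm{1}_{\cE^c}
+\frac{\eta}{\pmax}\sum_{j\ne\star}e^{h_j}.
\end{equation}
Each sum has at most $\pmax-1$ terms. Taking expectations with~\eqref{eq:moments} and $\Prob(\cE^c)\le\eta$, we get
\begin{equation}\label{eq:head}
\E U^2\le C_0d\,\bigl\{(d+1)\varepsilon^2+(d+L)\eta+2\eta\bigr\}.
\end{equation}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
Restore the indices. By~\eqref{eq:model}, $y^{(i)}-z(\bX^{(i)};\btheta_0)=\xi^{(i)}-\sum_kU_k^{(i)}$, and the noise is orthogonal to the sum. Since $\widehat\btheta$ minimizes $\cL_n$ and $\btheta_0\in\bTheta$,
\begin{align*}
\cL(\widehat\btheta)
\le\cL_n(\btheta_0)+\Delta_n
\le\cL(\btheta_0)+2\Delta_n
&=\sigma^2+\frac1n\sum_{i=1}^n\E\Bigl[\Bigl(\sum_{k=1}^sU_k^{(i)}\Bigr)^2\Bigr]+2\Delta_n\\
&\le\cL^\ast+s^2\max_{i,k}\E\bigl[(U_k^{(i)})^2\bigr]+2\Delta_n .
\end{align*}
Inserting~\eqref{eq:head} proves~\eqref{eq:finite}, and hence~\eqref{eq:rate}. The stated choices of $\varepsilon_n$ and $\eta_n$ give $s^2d^2\varepsilon_n^2\asymp s^2d^2\eta_n\asymp\sqrt{D\log n/n}$, which proves~\eqref{eq:balanced}.
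\end{proof}

\section{Discussion of the growth condition}\label{app:example}

In the following example the two rows are easy to tell apart, except on a rare event where they are large and exchangeable.

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Let $\eta=\varepsilon^2=\sqrt{\log n/n}$ and $\lambda=\log(1/\eta)$, with $n$ large enough that $\eta\le1/5$. For each observation, draw independently a uniform $2\times2$ permutation matrix $\bA$, a uniform sign $\zeta$, a Bernoulli$(\eta)$ variable $J$, and $\xi\sim\mathcal N(0,1)$. Set
\[
(\bx_{j_1^\star},\bx_{j_2^\star})=
\begin{cases}
(\be_1,\ \bm0),&J=0,\\
(\zeta\sqrt\lambda\,\be_2,\ -\zeta\sqrt\lambda\,\be_2),&J=1.
\end{cases}
\]
Take $\bbeta_1=\be_2$ and $\bbeta_2=\bm0$, so that $y=J\zeta\sqrt\lambda+\xi$, and take $\bW_{0,1}=-\bW_{0,2}=2\lambda\,\be_1\be_1^\top$. Let $\bTheta$ be any compact set that contains $\btheta_0$ and on which $\|\bv_1\|_2,\|\bv_2\|_2\le1$.

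\emph{Scores.} Both heads have mean score gap $\delta=2\lambda(1-\eta)$. When $J=0$, every score is within $r=2\lambda\eta$ of its mean. Since $\eta\le1/5$, we have $\delta\ge4r$ and $\delta\ge\lambda=2\log(1/\varepsilon)$. Thus Assumption~\ref{as:score} holds.

\emph{Rows.} The conditional row means are $(1-\eta)\be_1$ and $\bm0$, and $\|\bx_j-\bmu_j\|_2^2\le1+J\lambda$. Since $\E e^{1+J\lambda}\le2e$, Jensen's inequality gives $\E e^{(1+J\lambda)/4}\le(2e)^{1/4}<2$. Thus Assumption~\ref{as:rows} holds with $K_X=2$ and $C_\mu=C_\beta=1$.

\emph{Uniform deviation.} The pair $(\bX,\bA)$ takes six values $\omega$; let $I_\omega$ be their indicators. Each row has norm at most $b=1+J\sqrt\lambda$, so
\[
y-z(\bX;\btheta)=\xi+b\sum_\omega c_{\btheta}(\omega)I_\omega,
\qquad|c_{\btheta}(\omega)|\le3\quad(\btheta\in\bTheta).
\]
Every squared loss is therefore a linear combination of the thirteen variables $\xi^2$, $b\xi I_\omega$ and $b^2I_\omega$, with nonrandom coefficients of absolute value at most $9$. These variables have bounded second moments, because $\E b^4\le1+\eta(1+\sqrt\lambda)^4=O(1)$. Chebyshev's inequality for their sample means gives $\Delta_n=O_{\Prob}(n^{-1/2})$.

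\emph{Risk.} The matrix $\bX$ determines $J$. Given $J=1$, exchanging the two latent indices and negating $\zeta$ preserves their joint law, leaves $\bX$ unchanged, and negates the signal. Given $J=0$, the signal is zero. Hence $\E(y\mid\bX)=0$, and every $\btheta$ satisfies
\[
\cL(\btheta)-\cL^\ast\ge\E y^2-1=\eta\lambda
=\frac{\log n-\log\log n}{2}\sqrt{\frac{\log n}{n}} .
\]
Since $D=12$, the proposition follows.
\end{proof}

\end{document}
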